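# Exact Convergence Rates of Banded Harmonic $H_\infty$ Controllers for Analytic Plants with a Simple Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Toeplitz Block LMI (TBLMI) approach to harmonic $H_\infty$ state feedback computes banded operators $\mathcal P,\mathcal S$ and returns the gain $\mathcal S\mathcal P^{-1}$. We determine how much performance is lost when the controller itself may contain only $N$ harmonics. We consider real-analytic periodic plants with a full control penalty and a disturbance matrix of full row rank. We assume a *simple contact*: at the optimum, the inverse Riccati solution becomes singular, in a nondegenerate way, at one instant per period. On this open class, banded TBLMI solutions approach the optimal level exponentially fast. The best static gain with $N$ harmonics has error $O(N^{-2})$. Under a cyclicity condition this order is exact, whatever the design method and the size of the gain. Dynamic controllers with an $N$-banded harmonic transfer function reach $O(N^{-4})$. For scalar plants this order is exact, whatever the controller dimension. For plants of higher order satisfying a nonvanishing condition, one controller state restores exponential convergence. Both lower bounds apply to a scalar plant whose TBLMI is solved exactly with a single harmonic.

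## I. Introduction

Harmonic modeling turns a periodic system into a time-invariant system of infinite dimension, and any numerical design must then keep finitely many harmonics. Consistent truncations were obtained for Lyapunov and Riccati equations in [1]. Vernerey, Riedinger and Daafouz [2] extended this program to TBLMIs and applied it to $H_2$ and $H_\infty$ state feedback. Their consistency theorem concerns the unknowns of the inequality. The $H_\infty$ gain is a quotient of two such unknowns, while gains are represented by finite Fourier sums, both in [2, Sec. VI-A] and in the later toolbox [3]. This raises a question that no improvement of the solver can remove: how close to optimal can a controller with $N$ harmonics be?

Several earlier works bear on this question. The Riccati theory of periodic and time-varying $H_\infty$ control is developed in [4]–[6], with no restriction on the spectrum of the gain. Banded approximations of a given harmonic transfer function are studied in [7], [8]. For time-invariant plants, Scherer [9] characterized the occurrence of high gain near the optimal level, and we follow the use of the inverse Riccati solution familiar from that setting. In approximation theory, reciprocals of polynomials are known to converge slowly to a function that has a zero [10], and this is the idea behind our static bound. To our knowledge, no earlier work determines the best $H_\infty$ level attainable with a prescribed number of harmonics.

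In this paper we answer the question for analytic plants satisfying Assumption 1 and having a simple contact (Definition 2). The excess over the optimal level is as follows.

| Object restricted to $N$ harmonics | Additional hypothesis | Excess | Theorem |
|---|---|---|---|
| TBLMI unknowns $\mathcal P,\mathcal S$ | none | $O(e^{-cN})$ | 1 |
| static gain | cyclicity (lower bound only) | $\asymp N^{-2}$ | 2, 3 |
| dynamic controller | scalar plant (lower bound only) | $\asymp N^{-4}$ | 5, 6 |
| dynamic controller with one state | condition (16) | $O(e^{-cN})$ | 5 |

The lower bounds allow arbitrarily large controller coefficients. Theorem 4 shows that the static rate is essentially the worst possible: under Assumption 1 and with a positive definite state weight, every stabilizable plant has excess $O(N^{-2}\log^2N)$.

Section II collects the preliminaries, and Section III describes simple contacts. Static gains are treated in Section IV and dynamic controllers in Section V. Section VI gives explicit examples.

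**Notations:** $A'$ is the transpose, without conjugation even at complex times. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\mathsf j^2=-1$. The period is normalized to $2\pi$. The letters $c,C$ denote positive constants that depend only on the plant and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. The word *degree* refers to trigonometric polynomials.

## II. Preliminaries

### A. Harmonic $H_\infty$ state feedback

Consider the plant
$$\dot x=Ax+Bu+B_ww,\qquad z=(Q^{1/2}x,\,u),\qquad x\in\mathbb R^n. \tag{1}$$
The following assumption is in force throughout.

**Assumption 1.** The matrices $A,B,B_w,Q$ are real-analytic and periodic, $Q=Q'\ge0$, and $W:=B_wB_w'>0$ for all $t$.

A controller is a finite-dimensional system
$$\dot\xi=A_c\xi+B_cx,\qquad u=C_c\xi+D_cx \tag{2}$$
with real, continuous, periodic coefficients. It *achieves the level* $\gamma$ if the closed loop is exponentially stable and $\|z\|_{L^2}\le\gamma\|w\|_{L^2}$ for all $w\in L^2(\mathbb R)$.

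If $e^{2\pi\sigma}$ is not a Floquet multiplier of $A_c$, the input $x=e^{\sigma t}x_0$ has a unique response in which $e^{-\sigma t}\xi$ is periodic. The output is then $u=e^{\sigma t}k(t)$ with $k$ periodic.

**Definition 1.** The controller is *$N$-banded* if $k$ has degree at most $N$ for all such $\sigma$ and all $x_0$. Equivalently, its harmonic transfer function couples only harmonics whose indices differ by at most $N$.

We denote by $\gamma_\star$ the infimum of the achievable levels. The infimum over $N$-banded controllers is $\gamma_N^{\rm d}$, and the infimum over static gains $u=K(t)x$ of degree at most $N$ is $\gamma_N^{\rm s}$. Thus $\gamma_\star\le\gamma_N^{\rm d}\le\gamma_N^{\rm s}$.

After a Schur complement, the $H_\infty$ synthesis TBLMI of [2, Sec. III-D] reads in the time domain
$$P>0,\qquad -\dot P+AP+PA'+BS+S'B'+\gamma^{-1}(W+PQP+S'S)\le0. \tag{3}$$
Put
$$J_\gamma:=\gamma^{-2}W-BB',\qquad \mathrm{Ric}_\gamma(Y):=AY+YA'+YQY+J_\gamma .$$
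With $P=\gamma Y$ and $S=KP$, inequality (3) becomes
$$Y>0,\qquad \dot Y\ge \mathrm{Ric}_\gamma(Y)+\Delta'\Delta,\qquad \Delta:=KY+B'. \tag{4}$$
The associated inverse Riccati equation is
$$\dot X=\mathrm{Ric}_\gamma(X),\qquad X=X'. \tag{5}$$

We use two classical results [4]–[6].

* **(R1)** If a continuous periodic gain $K$ achieves a level smaller than $\gamma$, then (4) has a periodic $C^1$ solution. This is the bounded real lemma.
* **(R2)** If $Q>0$ and $\gamma>\gamma_\star$, then (5) has a positive definite periodic solution, namely the inverse of the stabilizing solution of the $H_\infty$ Riccati equation. This is needed only in Theorem 4.

### B. Dissipation relations

The next two relations are standard completions of squares (compare [11]).

**Property 1.**

1) Let $Y>0$ be periodic and $C^1$. Put $\tilde u:=u+B'Y^{-1}x$ and $\tilde w:=w-\gamma^{-2}B_w'Y^{-1}x$. Along (1),
$$\frac{d}{dt}(x'Y^{-1}x)+|z|^2-\gamma^2|w|^2=|\tilde u|^2-\gamma^2|\tilde w|^2-x'Y^{-1}\big(\dot Y-\mathrm{Ric}_\gamma(Y)\big)Y^{-1}x. \tag{6}$$
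In particular, $K$ achieves $\gamma$ if (4) holds strictly.

2) Let $X$ be a periodic solution of (5) such that
$$\dot p=-(A+XQ)'p \tag{7}$$
is exponentially stable. If a controller achieves $\gamma$, then for all $\tau\in\mathbb R$, $p_0\in\mathbb R^n$ and $w\in L^2(-\infty,\tau)$,
$$\int_{-\infty}^\tau(|z|^2-\gamma^2|w|^2)\,dt+2p_0'x(\tau)-p_0'X(\tau)p_0\le0. \tag{8}$$

*Proof.* Identity (6) follows by expansion, and $u=Kx$ gives $\tilde u=\Delta Y^{-1}x$.

For 2), solve (7) with $p(\tau)=p_0$ and continue the disturbance by $w=\gamma^{-2}B_w'p$. For $t>\tau$,
$$|z|^2-\gamma^2|w|^2+\frac d{dt}(2p'x-p'Xp)=(x-Xp)'Q(x-Xp)+|u+B'p|^2\ge0 .$$
Integrate over $(\tau,\infty)$ and use $\|z\|_{L^2}\le\gamma\|w\|_{L^2}$. ∎

### C. Trigonometric polynomials

The following facts [12], [13] extend to matrix-valued functions by applying linear functionals.

* **(T1)** If $f$ is periodic, holomorphic and bounded by $G$ in $|\operatorname{Im}t|<a$, then its $k$th Fourier coefficient is at most $Ge^{-a|k|}$ in norm.
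* **(T2)** (Bernstein) If $f$ has degree at most $N$, then $\|\dot f\|_\infty\le N\|f\|_\infty$.
* **(T3)** (Bernstein–Walsh) If $f$ has degree at most $N$ and $I$ is a compact real interval with length in $[\ell,1]$, then
$$|f(t)|\le \max_I|f|\cdot\exp\big(C_\ell N\sqrt{\operatorname{dist}(t,I)}\big),\qquad|\operatorname{Im}t|\le1 .$$

The square root in (T3) comes from the Hölder exponent $1/2$ of the Green function of a circular arc.

## III. Plants with a simple contact

### A. The Riccati solution near the optimum

**Definition 2.** The plant has a *simple contact* if, for some $\gamma_0>0$ and after a shift of time, equation (5) with $\gamma=\gamma_0$ has a periodic solution $X_\star$ such that:

1. $X_\star(t)>0$ for $t\notin2\pi\mathbb Z$, and $\det X_\star$ has a zero of order exactly two at $t=0$;
2. system (7) with $X=X_\star$ is exponentially stable.

The kernel of $X_\star(0)$ is a line. Otherwise, since $X_\star\ge 0$, two eigenvalues would be $O(t^2)$ and the determinant would be $O(t^4)$. Let $e$ be a unit vector spanning this line. We call the contact *cyclic* if $e,\Psi_0e,\dots,\Psi_0^{n-1}e$ span $\mathbb R^n$, where $\Psi_0$ is the monodromy matrix of (7) at $t=0$. Cyclicity is automatic when $n=1$.

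**Property 2.** At a simple contact, $\gamma_0=\gamma_\star$. For $\gamma$ near $\gamma_\star$, equation (5) has a periodic solution $X_\gamma$, jointly analytic in $(t,\gamma)$, for which (7) is exponentially stable and $X_{\gamma_\star}=X_\star$. For small $\varepsilon>0$, put
$$Y:=X_{\gamma_\star+\varepsilon},\qquad\delta:=\sqrt\varepsilon .$$

1) On $[-\pi,\pi]$,
$$Y\ge c(t^2+\varepsilon)I,\qquad \dot Y-\mathrm{Ric}_{\gamma_\star+2\varepsilon}(Y)\ge c\varepsilon I. \tag{9}$$

2) There are a scalar $s$, a vector $v$ and a matrix $R$ such that
$$Y^{-1}=R+\frac{vv'}s,\qquad Yv=se,\qquad e'v=1. \tag{10}$$
They are periodic, holomorphic and uniformly bounded in a fixed strip $\mathbb S$ around $\mathbb R$, and they depend analytically on $\varepsilon$ up to $\varepsilon=0$.

3) We have $s\asymp t^2+\varepsilon$ on $[-\pi,\pi]$ and $|s|\ge c$ on $\partial\mathbb S$. Modulo $2\pi$, the zeros of $s$ in $\mathbb S$ are two simple conjugate zeros $t_\pm=\pm\mathsf j\kappa\delta+O(\delta^2)$, where $\kappa>0$ is a constant.

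4) At $\varepsilon=0$, we have $v(0)=e$, and $v'J_{\gamma_\star}v$ vanishes at $t=0$ with positive slope. In particular, $B'e\neq0$.

*Proof.* Put $\hat A=A+X_\star Q$. The linearization of (5) is $\dot Z=\hat AZ+Z\hat A'$, and all its multipliers lie outside the closed unit disc. The implicit function theorem, applied to the period map, gives $X_\gamma$. If $\Psi$ is the transition matrix of (7), differentiation of (5) yields
$$\partial_\gamma X_\gamma(\tau)=2\gamma^{-3}\int_\tau^\infty\Psi(t,\tau)'W(t)\Psi(t,\tau)\,dt\ge cI .$$
Since $X_\star\ge ct^2I$ and $W>0$, this proves (9) with $\gamma_0$ in place of $\gamma_\star$. By Property 1, the gain $-B'Y^{-1}$ achieves $\gamma_0+2\varepsilon$. For $\gamma$ slightly below $\gamma_0$, we have $e'X_\gamma(0)e<0$, so (8) with $w=0$ shows that $\gamma$ is not achievable. Hence $\gamma_0=\gamma_\star$.

In an orthonormal basis starting with $e$, write $Y=\begin{bmatrix}y_0&y_1'\\y_1&Y_2\end{bmatrix}$. The block $Y_2$ is uniformly invertible in a fixed strip. Then 2) holds with
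$$s=y_0-y_1'Y_2^{-1}y_1,\qquad v=(1,-Y_2^{-1}y_1),\qquad R=\operatorname{diag}(0,Y_2^{-1}).$$

Since $s=v'Yv$, $Yv=se$ and $e'v=1$, we have $\partial_\varepsilon s=v'(\partial_\varepsilon Y)v\ge c$ and $\dot s=v'\dot Yv$. At $\varepsilon=0$, the function $s=\det X_\star/\det Y_2$ has a double zero at $0$ and no other zero per period in a narrow strip. Therefore
$$s=a_1t^2+a_2\varepsilon+O(|t|^3+\varepsilon|t|+\varepsilon^2),\qquad a_1,a_2>0,$$
and Rouché's theorem gives 3).

Finally, at $\varepsilon=0$, equation (5) gives
$$\dot s=2s\,v'Ae+s^2e'Qe+v'J_{\gamma_\star}v.$$
Hence $v'J_{\gamma_\star}v=2a_1t+O(t^2)$. At $t=0$, this implies $|B'e|^2=\gamma_\star^{-2}e'We>0$. ∎

By (10), the limiting gain $-B'X_\star^{-1}$ has a double pole at the instant of contact. Whenever a simple contact is assumed, the symbols $Y,s,v,R,\delta,t_\pm$ keep the above meaning and $\varepsilon$ is small.

### B. Banded solutions of the TBLMI

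The pole has no effect on the unknowns of the TBLMI.

**Theorem 1.** *At a simple contact, for all large $N$, inequality (3) has a strict solution $(P,S)$ of degree at most $N$ with $\gamma\le\gamma_\star+Ce^{-cN}$.*

*Proof.* Let $\gamma=\gamma_\star+2\varepsilon$. By (9), the pair $(\gamma Y,-\gamma B')$ satisfies both inequalities of (3) with margin $c\varepsilon$. By (T1), its Fourier sums of degree $N$ differ from it by $O(e^{-cN})$ in $C^1$, uniformly in $\varepsilon$. Take $\varepsilon=Ce^{-cN}$. ∎

## IV. Static gains with finitely many harmonics

### A. Lower bound

The size of the gain is not constrained, so a pole alone does not give a lower bound. We first show that near-optimality forces a bound on the gain.

**Theorem 2.** *At a cyclic simple contact, $\gamma_N^{\rm s}-\gamma_\star\ge cN^{-2}$ for all large $N$.*

*Proof.* Let $\varepsilon=c_0N^{-2}$. The constants below are independent of $c_0\in(0,1]$. Suppose that a gain $K$ of degree at most $N$ achieves a level below $\gamma_\star+\varepsilon$. By (R1), inequality (4) has a solution $Y_K$ at the level $\gamma_\star+\varepsilon$. Put $\Delta=KY_K+B'$ and $D=Y-Y_K$.

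*Step 1: $D$ and $\Delta$ are small.* Subtracting (4) from (5) gives
$$\dot D=(A+YQ)D+D(A+YQ)'-\Sigma,$$
where $\Sigma$ is periodic and $\Sigma\ge DQD+\Delta'\Delta\ge0$. With $\Psi$ the transition matrix of (7) for $X=Y$,
$$D(\tau)=\int_\tau^\infty\Psi(t,\tau)'\Sigma(t)\Psi(t,\tau)\,dt. \tag{11}$$
Since $Y_K(0)>0$, we have $e'D(0)e\le e'Y(0)e\le C\varepsilon$. By cyclicity, the vectors $\Psi(t+2\pi i,0)e$, $0\le i<n$, form a basis, uniformly in $t\in[0,2\pi]$ and in small $\varepsilon$. Keeping $n$ periods in (11) gives $\int_0^{2\pi}|\Sigma|\le C\varepsilon$. Using (11) again,
$$\|D\|_\infty\le C\varepsilon,\qquad\int_0^{2\pi}|\Delta|^2dt\le C\varepsilon. \tag{12}$$

*Step 2: $\|K\|_\infty\le CN^2$.* By (9) and (12), we have $|Y_K^{-1}|\le Ct^{-2}$ for $C_1\delta\le|t|\le\pi$, with a suitable constant $C_1$. Let $F=(1-\cos t)K$. Since $K=(\Delta-B')Y_K^{-1}$, we have $|F|\le C(1+|\Delta|)$ on this set.

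By (T2), $|F|\ge\|F\|_\infty/2$ on an interval of length $1/(N+1)$. If $c_0$ is small, at least half of this interval lies outside $|t|<C_1\delta$, modulo $2\pi$. Integrating $|F|^2$ over that part and using (12) gives
$$\|F\|_\infty^2\le C(1+N\varepsilon)\le C .$$
Now $F(0)=\dot F(0)=0$ and $\|\ddot F\|_\infty\le CN^2$. Hence $|F(t)|\le CN^2t^2$, and $\|K\|_\infty\le CN^2$.

*Step 3: contradiction.* By (10) and (12), $Y_Kv=se-Dv=O(t^2+\varepsilon)$. By Property 2, $|B'v|\ge c$ near $t=0$. Thus
$$|\Delta v|\ge c-CN^2(t^2+\varepsilon).$$
For small $c_0$, this gives $|\Delta|\ge c$ on an interval of length $c/N$. Then $\int_0^{2\pi}|\Delta|^2\ge c/N$, which contradicts (12) for large $N$. ∎

### B. A matching upper bound

Direct truncation of $-B'Y^{-1}$ gives a bound with an extra logarithm (see Theorem 4). To remove it, we move part of the margin in (9) to the instant of contact before approximating.

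**Theorem 3.** *At a simple contact, $\gamma_N^{\rm s}-\gamma_\star\le CN^{-2}$ for all large $N$.*

*Proof.* Let $\rho(t)=\delta+\operatorname{dist}(t,2\pi\mathbb Z)$. The Poisson kernel $\varpi=\sinh\delta/(\cosh\delta-\cos t)$ has mean one and satisfies $\varpi\asymp\delta\rho^{-2}$. For a small constant $\eta>0$, define the periodic functions
$$h(t)=\eta\varepsilon\int_0^t(\varpi-1),\qquad k_0=\frac1{s+h}.$$
We have $|h|\le2\pi\eta\varepsilon$, so $s+h\asymp\rho^2$. For $i\le4$, the $i$th derivatives of $s$, of $\cosh\delta-\cos t$, and hence of $h$, are $O(\rho^{2-i})$. Therefore $|k_0^{(i)}|\le C\rho^{-2-i}$ for $i\le4$.

Choose a real even Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $d=\lceil L/\delta\rceil$ with $L\ge1$, and put
$$k(t)=\int_{\mathbb R}\chi(y)\,k_0(t-y/d)\,dy .$$
This function has degree at most $d$. The first and second moments of $\chi$ vanish, and $\rho(t-y)\ge\rho(t)/(1+|y|/\delta)$. Taylor's formula thus gives
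$$|k^{(i)}-k_0^{(i)}|\le Cd^{-3}\rho^{-5-i},\qquad i=0,1 .$$
For large $L$, it follows that $k\asymp\rho^{-2}$, and $\zeta:=1/k-1/k_0$ satisfies
$$|\zeta|\le CL^{-3}\varepsilon,\qquad|\dot\zeta|\le CL^{-3}\delta^3\rho^{-2}\le CL^{-3}\varepsilon\varpi .$$
Fix $L$ so that $CL^{-3}\le\eta$. Then
$$|h+\zeta|\le C\eta\varepsilon,\qquad\dot h+\dot\zeta\ge-\eta\varepsilon. \tag{13}$$

Let $\hat Y=Y+(h+\zeta)ee'$. Its Schur complement is $1/k>0$, so $\hat Y>0$ and $\hat Y^{-1}=R+kvv'$. For small $\eta$, relations (9) and (13) give
$$\dot{\hat Y}-\mathrm{Ric}_{\gamma_\star+2\varepsilon}(\hat Y)\ge c\varepsilon I .$$
In $-B'\hat Y^{-1}=-B'R-kB'vv'$, replace $B'R$ and $B'vv'$ by their Fourier sums of degree $d$. The resulting gain $K$ has degree at most $2d$. By (T1),
$$|K\hat Y+B'|\le C\varepsilon^{-1}e^{-cd}=o(\varepsilon).$$
Thus (4) holds strictly, and $\gamma^{\rm s}_{2d}\le\gamma_\star+2\varepsilon$ with $d\le C\varepsilon^{-1/2}$. ∎

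### C. General analytic plants

**Theorem 4.** *Suppose that Assumption 1 holds, that $Q>0$ and that $\gamma_\star<\infty$. Without any contact hypothesis, $\gamma_N^{\rm s}-\gamma_\star\le CN^{-2}\log^2N$ for all large $N$.*

*Proof.* For $\gamma>\gamma_\star$, let $X_\gamma$ be given by (R2). Let $\lambda$ be the maximum over $t$ of its largest eigenvalue. Evaluating (5) on a maximizing eigenvector at a maximizing time gives
$$0\ge c\lambda^2-C\lambda-C+c\gamma^{-2}.$$
Hence $\gamma_\star>0$ and the $X_\gamma$ are uniformly bounded. By Cauchy's existence theorem for (5), they extend to a fixed strip with uniform bounds.

Put $Z=(1-\varepsilon)X_{\gamma_\star+\varepsilon}+\varepsilon X_{\gamma_\star+1}$, so that $Z\ge c\varepsilon I$. The map $\mathrm{Ric}_\gamma$ is convex in its argument and affine in $\gamma^{-2}$. Hence $\dot Z-\mathrm{Ric}_\gamma(Z)\ge c\varepsilon I$ for $\gamma=\gamma_\star+C\varepsilon$.

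The Hermitian part of $Z(t+\mathsf jy)$ is $Z(t)+O(y^2)$. Therefore $|Z^{-1}|\le C/\varepsilon$ for $|y|\le c\sqrt\varepsilon$. By (T1), a Fourier sum of degree $C\varepsilon^{-1/2}\log(1/\varepsilon)$ approximates $-B'Z^{-1}$ within $\varepsilon$. For this gain, (4) holds strictly. ∎

## V. Banded dynamic controllers

### A. A controller with one state

In this subsection and the next, the plant has a simple contact, $\gamma=\gamma_\star+2\varepsilon$, $J=J_\gamma$ and $b=B'v$. For real $t$ and $g\in\mathbb R^n$, define
$$\Phi(t,g):=\gamma^{-1}|b|\,|B_w'g|-g'Bb .$$
This function is positively homogeneous in $g$. The arithmetic-geometric mean inequality gives
$$2\Phi(t,g)\le g'Jg+|B'(g-v)|^2. \tag{14}$$

We feed back a filtered derivative of $g(t)'x$, choosing $g$ so as to cancel the two complex poles of the gain. As in the parametrization of suboptimal controllers [11], the correction acts on $\tilde u$ through $\tilde w$.

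**Property 3.** Let $g$ be periodic, holomorphic in $\mathbb S$, real on $\mathbb R$, and bounded in $\mathbb S$ by $G\ge1$. Suppose that
$$\Phi(t,g(t))\le\tfrac12\quad(t\in\mathbb R),\qquad (g'Jv)(t_+)=1. \tag{15}$$
Then an $N$-banded controller with one state and $N\le C\log(G/\varepsilon)$ achieves $\gamma_\star+3\varepsilon$.

*Proof.* *Step 1: cancellation of the poles.* Put
$$\tilde A=A+JY^{-1},\qquad f=\dot g+\tilde A'g,\qquad K_0=-B'Y^{-1}+bf'.$$
By (10),
$$K_0=-B'R+b(\dot g'+g'A+g'JR)+\frac{g'Jv-1}{s}\,bv' .$$
The numerator of the fraction vanishes at $t_+$ and, by symmetry, at $t_-$. By Property 2 and the maximum principle, $K_0$ is holomorphic and $O(G)$ in a fixed narrower strip.

*Step 2: the controller.* By (T1), there is $d\le C\log(G/\varepsilon)$ such that the Fourier sums $\bar K,\bar b,\bar g$ of degree $d$ approximate $K_0,b,g$ within $(\varepsilon/G)^{10}$ in $C^1(\mathbb R)$. For $\mu>0$, consider
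$$y=\frac{\bar g'x-\xi}\mu,\qquad\dot\xi=y,\qquad u=\bar Kx-\bar by .$$
The filter from $\bar g'x$ to $y$ is time-invariant, so this controller is $2d$-banded.

Put $\bar f=\dot{\bar g}+\tilde A'\bar g$, $\tilde y=y-\bar f'x$ and $m=1+\bar g'B\bar b$. The pair $(x,\tilde y)$ is a periodic change of coordinates of the closed-loop state. We have $\dot x=\tilde Ax+B\tilde u+B_w\tilde w$ and $\mu\dot y=\frac d{dt}(\bar g'x)-y$. Therefore
$$\tilde u=-\bar b\tilde y+Ex,\qquad\mu\dot{\tilde y}=-m\tilde y+\bar g'B_w\tilde w+\bar g'BEx-\mu\frac d{dt}(\bar f'x),$$
where $E=\bar K-K_0+bf'-\bar b\bar f'$. Since $|\tilde A|\le C/\varepsilon$, we have $|E|\le C(\varepsilon/G)^9$.

*Step 3: dissipation.* The first condition in (15) reads
$$1+g'Bb\ge\tfrac12+\gamma^{-1}|b|\,|B_w'g|.$$
Put $\beta=|\bar b|^2+c_1G^{-2}$. For a small constant $c_1>0$ and small $\varepsilon$, we obtain
$$m\ge\tfrac14,\qquad\sqrt\beta\,|B_w'\bar g|\le\gamma m .$$
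Consequently,
$$2(\beta/m)\,\tilde y\,\bar g'B_w\tilde w-\gamma^2|\tilde w|^2\le\beta\tilde y^2 .$$
Let $V=x'Y^{-1}x+\mu(\beta/m)\tilde y^2$. By (6) and (9),
$$\begin{aligned}\dot V+|z|^2-\gamma^2|w|^2\le{}&-c\varepsilon|x|^2+(|\bar b|^2-\beta)\tilde y^2+CG|E|\,(|x|^2+\tilde y^2)\\&+\mu\Lambda\,(|x|^2+\tilde y^2+|w|^2).\end{aligned}$$
Here $\Lambda$ is independent of $\mu$, because $\frac d{dt}(\bar f'x)$ is linear in $(x,\tilde y,w)$ with bounded coefficients that do not involve $\mu$.

Now $|\bar b|^2-\beta=-c_1G^{-2}$ and $G|E|\le C\varepsilon^9G^{-8}$, so the first two terms absorb the third. For small $\mu$, the expression $\dot V+|z|^2-(\gamma+\varepsilon)^2|w|^2$ is bounded above by a negative definite form in $(x,\tilde y)$. This gives exponential stability and the level $\gamma+\varepsilon$. ∎

### B. Upper bounds

**Theorem 5.** *At a simple contact, $\gamma_N^{\rm d}-\gamma_\star\le CN^{-4}$ for all large $N$. If moreover*
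$$J_{\gamma_\star}(0)\,e\neq0, \tag{16}$$
*then $\gamma_N^{\rm d}-\gamma_\star\le Ce^{-cN}$ for all large $N$. In both cases, one controller state suffices.*

*Proof.* *General case.* We take $g=\psi^2v$ with $\psi$ a real trigonometric polynomial. Put $\nu=v'Jv$. By (14) and homogeneity, conditions (15) follow from
$$\psi^2\nu\le1\ \text{ on }\mathbb R,\qquad\psi(t_+)^2\,\nu(t_+)=1. \tag{17}$$

By Property 2, $\nu$ has a simple zero $t_0=O(\varepsilon)$ with positive slope. Write $\tau=t-t_0$. For a fixed $a\in(0,1)$, we have $\nu\le0$ for $\tau\in[-a,0]$, and $\nu\le C\tau$ for $\tau\in\Gamma:=[0,2\pi-a]$. Moreover, $\tau_+:=t_+-t_0=\mathsf j\kappa\delta+O(\delta^2)$ and $|\nu(t_+)|\asymp\delta$.

Let $d=\lceil L\delta^{-1/2}\rceil$ with $L\ge1$. Let $U_{d-1}(\cos\vartheta)=\sin(d\vartheta)/\sin\vartheta$ be the Chebyshev polynomial of the second kind. Define
$$y=1-\sin\frac\tau2\,\sin\frac{\tau+a}2,\qquad\varphi=\sin^2\Big(\frac{\tau+a}2\Big)\,U_{d-1}(y).$$
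These functions have degrees at most $1$ and $d$. On $\Gamma$, we have $0\le y\le1$, so $|U_{d-1}(y)|\le\min(d,(1-y)^{-1/2})$. Hence
$$\varphi^2\le\min(d^2,\,C/\tau)\quad\text{on }\Gamma. \tag{18}$$

At $\tau_+$, write $y=\cos\vartheta$ with $\vartheta^2=\mathsf j\kappa\delta\sin(a/2)\,(1+o(1))$. Then $|\vartheta|\asymp|\operatorname{Im}\vartheta|\asymp\sqrt\delta$, and so
$$|\varphi(\tau_+)|\ge c\,\delta^{-1/2}\sinh(cL).$$

Take $\psi=\varphi^3(\alpha_1\delta+\alpha_2\sin\tau)$. Since $\sin\tau_+=\mathsf j\kappa\delta+O(\delta^2)$, the equality in (17) can be met with real coefficients satisfying $|\alpha_i|\le C/\sinh^3(cL)$. By (18), both $\delta\varphi^2$ and $\varphi^2|\sin\tau|$ are at most $CL^2$ on $\Gamma$. Therefore
$$\psi^2\nu\le \frac{CL^4}{\sinh^6(cL)}\quad\text{on }\Gamma.$$
For a large fixed $L$, this proves (17). In $\mathbb S$, we have $|g|\le C^d$. Property 3 gives the level $\gamma_\star+3\varepsilon$ with $N\le C\varepsilon^{-1/4}$.

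*Case (16).* Write $J_0=J_{\gamma_\star}(0)$, so that $e'J_0e=0$. Let $g_0=e-\theta J_0e$ with $\theta>0$ small and fixed. At $t=0$ and $\varepsilon=0$, inequality (14) gives
$$\Phi(0,g_0)\le-\theta|J_0e|^2+C\theta^2<0 .$$
Also $g_0'J_0e=-\theta|J_0e|^2\neq0$. For small $\varepsilon$, it follows that $\Phi(t,g_0)\le0$ on a fixed neighborhood of $0$ and that $|(g_0'Jv)(t_+)|\ge c$.

Take $g=\psi^2g_0$ with
$$\psi=\cos^{2d}(t/2)\,(\alpha_1+\alpha_2\sin t),\qquad d=\lceil L\log(1/\varepsilon)\rceil.$$
Since $\cos^{2d}(t_+/2)\to1$, the equality in (15) can be met with real $\alpha_i=O(1/\delta)$. Outside the neighborhood, modulo $2\pi$, we have $\psi^2\le C\varepsilon^{-1}e^{-cd}$. Hence the inequality in (15) holds for a large fixed $L$. Finally, $|g|\le C^d/\varepsilon$ in $\mathbb S$, and Property 3 gives $N\le C\log(1/\varepsilon)$. ∎

### C. Lower bound for scalar plants

Since $e'J_{\gamma_\star}(0)e=0$, condition (16) always fails when $n=1$. In that case, the exponent four cannot be improved.

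**Theorem 6.** *If $n=1$ and the plant has a simple contact, then $\gamma_N^{\rm d}-\gamma_\star\ge cN^{-4}$ for all large $N$.*

*Proof.* Put $h=N^{-2}$ and $\varepsilon=c_0h^2$, with $c_0\in(0,1]$. Suppose that an $N$-banded controller achieves $\gamma=\gamma_\star+\varepsilon$. We show that $c_0$ is bounded below.

Let $\phi=1-\gamma^2|B|^2/W=\gamma^2J_\gamma/W$. By Property 2, there is a fixed $a\in(0,1)$ such that, for large $N$,
$$\phi(t)\ge ct\ \text{ on }[h/2,a],\qquad|\phi(t)|\le C(|t|+h)\ \text{ on }\mathbb R. \tag{19}$$

*Step 1: an exponential test signal.* Let $L\ge2$ be a constant, to be fixed in Step 2. Choose $\sigma\in[L/h,2L/h]$ such that $e^{2\pi\sigma}$ is not a multiplier of $A_c$. The controller maps $x=e^{\sigma t}/\sigma$ to $u=e^{\sigma t}k(t)$, where $k$ is real and has degree at most $N$. These signals form a closed-loop trajectory for the disturbance
$$w=B_w'W^{-1}(\dot x-Ax-Bu).$$
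They decay as $t\to-\infty$, so they are the $L^2$ response of the stable closed loop. Since $|\dot x-Ax|\le2e^{\sigma t}$,
$$|z|^2-\gamma^2|w|^2\ge e^{2\sigma t}\big(\phi|k|^2-C|k|-C\big).$$
Inequality (8) with $p_0=x(\tau)/Y(\tau)$ gives, for every $\tau$,
$$\int_0^\infty\big(\phi|k|^2-C|k|-C\big)(\tau-y)\,e^{-2\sigma y}\,dy+\frac1{\sigma^2Y(\tau)}\le0. \tag{20}$$

*Step 2: a bound after the contact.* Let $M=\max_{[h,a]}|k(t)\sin t|$, attained at $t=\tau$. We claim that $M\le C$.

On $[h,a]$, we have $|k(t)|\le CM/t\le CM/h$. By (T3),
$$|k(t)|\le\frac{CM}h\,e^{C\sqrt{(h-t)/h}},\qquad t\le h. \tag{21}$$
Since $\tau/\max(\tau-y,h)\le1+y/h$, these two bounds give
$$|k(\tau-y)|\le\frac{CM}\tau\,e^{C\sqrt{y/h}},\qquad y\ge0. \tag{22}$$

Apply (T3) to $k(t)\sin t$ and use Cauchy's estimate on circles of radius $h$. The derivative of this function is at most $CM/h$ on $[0,a]$. For large $L$, we therefore have $|k(t)\sin t|\ge M/2$ on $[\tau-1/\sigma,\tau]\subset[\tau/2,\tau]$. By (19), this interval contributes at least $cM^2/(\tau\sigma)$ to the integral of $\phi|k|^2$ in (20).

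The value $\phi(\tau-y)$ can be negative only for $y>h/2$, and $|\phi(\tau-y)|\le C\tau(1+y/h)$. By (22), for large $L$, the negative part of $\phi|k|^2$ contributes at most
$$\frac{CM^2}\tau\int_{h/2}^\infty e^{C\sqrt{y/h}-2\sigma y}\,dy\le\frac{CM^2e^{-L/2}}{\tau\sigma}$$
in absolute value. The two other terms of the integrand contribute at most $CM/(\tau\sigma)+C/\sigma$ in absolute value. Hence (20) implies
$$(c-Ce^{-L/2})M^2\le CM+C,$$
with constants independent of $L$. Fixing $L$ large proves the claim.

*Step 3: the instant of contact.* By (19) and (21), for $y\ge0$,
$$|\phi(-y)|\le Ch(1+y/h),\qquad|k(-y)|\le Ch^{-1}e^{C\sqrt{y/h}} .$$
Taking $\tau=0$ in (20) gives
$$\frac1{\sigma^2Y(0)}\le\frac C{h\sigma}.$$
Thus $Y(0)\ge ch/\sigma\ge ch^2$. Since $Y(0)\le C\varepsilon=Cc_0h^2$, we conclude that $c_0\ge c$. ∎

**Remark 1.** The proofs explain the two exponents. An excess $\varepsilon$ requires a time resolution $\sqrt\varepsilon$ at the contact. A near-optimal static gain is constrained on both sides of this instant, so its resolution is $N^{-1}$. The response of a dynamic controller to fast signals is constrained only after the contact, and a polynomial resolves the scale $N^{-2}$ near the endpoint of an interval.

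## VI. Illustrative examples

### A. A scalar plant with one harmonic

Consider
$$\dot x=\tfrac12x+u+(1+\cos t)\,w_1+(1+\sin t)\,w_2,\qquad z=u .$$
Here $Q=0$ and $W=3+2\cos t+2\sin t>0$. Equation (5) has the periodic solution
$$X_\gamma=1-\gamma^{-2}(3+2\cos t).$$
At $\gamma^2=5$, it equals $\frac25(1-\cos t)$, and (7) is $\dot p=-p/2$. The plant thus has a simple contact with $\gamma_\star=\sqrt5$.

For every $\gamma>\sqrt5$, the pair $P=\gamma X_\gamma$, $S=-\gamma$ solves (3) exactly and has degree one. Nevertheless, Theorems 2, 3, 5 and 6 give
$$\gamma_N^{\rm s}-\sqrt5\asymp N^{-2},\qquad\gamma_N^{\rm d}-\sqrt5\asymp N^{-4}.$$

This example also shows the danger of optimizing first and truncating afterwards. With $\gamma^2=3+2\cosh\lambda$, the gain is
$$K=SP^{-1}=-\frac{\gamma^2}{2\sinh\lambda}\sum_{k\in\mathbb Z}e^{-\lambda|k|}e^{\mathsf jkt}.$$
Fix $N\ge1$ and let $K_N$ be its Fourier sum of degree $N$. As $\gamma\downarrow\sqrt5$, the function $\lambda K_N$ tends uniformly to $-\frac52$ times the Dirichlet kernel. This kernel takes negative values, so $K_N\ge c_N/\lambda$ on a fixed interval for small $\lambda$, where $c_N>0$ depends on $N$.

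Apply $w=B_w'$ on the first third of this interval and $w=0$ elsewhere. On the last third, the control is then exponentially large in $1/\lambda$. Hence the closed-loop $H_\infty$ norm obtained with $K_N$ tends to infinity as the TBLMI solution approaches optimality.

### B. Plants of any order

Let $n\ge2$, $A=\operatorname{diag}(1,\dots,n)$, $Q=0$ and $e=n^{-1/2}(1,\dots,1)'$. Put
$$X_\star=I-\cos^2(t/2)\,ee',\qquad J=\dot X_\star-AX_\star-X_\star A .$$
Choose a constant $\beta>0$ with $\beta^2>\|J\|_\infty$, and take $B=\beta I$ and $B_w=(J+\beta^2I)^{1/2}$.

Then $X_\star$ solves (5) with $\gamma=1$, its determinant is $\sin^2(t/2)$, and (7) is $\dot p=-Ap$. The vector $e$ is cyclic for $\exp(-2\pi A)$, and $J(0)e=-(I-ee')Ae\neq0$. Theorems 2, 3 and 5 give
$$\gamma_N^{\rm s}-1\asymp N^{-2},\qquad\gamma_N^{\rm d}-1\le Ce^{-cN}.$$
To reach an excess $\varepsilon$, a static gain thus needs on the order of $\varepsilon^{-1/2}$ harmonics. With one controller state, $O(\log(1/\varepsilon))$ harmonics suffice.

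**Remark 2.** These conclusions persist under perturbations of the data that satisfy Assumption 1 and are small in $C^1$. Indeed, the implicit function argument of Property 2 gives a perturbed function $s$ that is close to the original one in $C^2$. Its minimum over a period is unique, nondegenerate and strictly increasing in $\gamma$, so it vanishes at a nearby level. Stability of (7), cyclicity and (16) are open conditions.

## VII. Conclusion

For the analytic plants with a simple contact studied here, the unknowns of the $H_\infty$ TBLMI converge exponentially, but a banded controller need not. The best static gain has excess of exact order $N^{-2}$ when the contact is cyclic. The best dynamic controller has excess of exact order $N^{-4}$ when the plant is scalar. No change of truncation scheme can improve these orders. The loss is avoided by storing $P$ and $S$ and evaluating $S(t)P(t)^{-1}$ in the time domain or, under (16), by adding one controller state.

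The dynamic constructions use large coefficients and a fast filter, and we make no claim about their sensitivity to noise. The exact dynamic rate remains open when $n\ge2$ and (16) fails. Plants with discontinuous coefficients or a rank-deficient disturbance matrix, such as the numerical example of [2], are not covered.
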